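# WHERE THE WORST CASE AVOIDS THE RATIONALS: REGULARISED GREEDY ON TWO BERNOULLI ARMS AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent paper locates the worst case of the regularised greedy rule $\mathrm{RG}(\alpha,\beta)$ on two Bernoulli arms at small horizons, using piecewise polynomials and rational witnesses. We treat all horizons, for nonnegative integers $\alpha,\beta$, and show how much of that exactness survives. (i) The worst-case regret is $wT+O(\log^*T)$, where $w>0$ is the supremum of an explicit series and $\log^*$ is the iterated logarithm. The same estimate holds on each line on which the better mean $p\in(0,1)$ is fixed. (ii) On lines this remainder cannot be improved. For pure greedy, and a dense set of $p$ in some interval $(0,p_0)$, it is of exact order $\log^*T$. (iii) For $0<q<p<1$, the limiting regret per round fails to be differentiable in $q$ precisely at the rationals $q\le(1+\alpha)/(1+\beta)$. (iv) These kinks repel the worst case. If $\alpha\ge\beta$, which includes pure greedy, every limit point of worst-case instances is interior and its smaller mean is irrational. Each fixed rational witness then misses the worst case by an amount linear in $T$.

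## 1. Introduction

**The objects.** Fix nonnegative integers $\alpha,\beta$. The rule $\mathrm{RG}(\alpha,\beta)$ of Zhou, Li and Wang [7] gives an arm with $S$ successes in $n$ pulls the score $(S+\alpha)/(n+\beta)$. After one pull of each arm it follows the higher score, and it settles ties with a fair coin. *Pure greedy* is $\mathrm{RG}(0,0)$.

Let $R_T(p,q)$ be the expected regret in $T$ rounds on Bernoulli arms with means $p$ and $q$. We always take $T\ge2$. The order of the two initial pulls is then immaterial, so $R_T$ is symmetric and we may assume $q\le p$. Put
$$W_T(p)=\max_{0\le q\le p}R_T(p,q),\qquad W_T=\max_{0\le p\le 1}W_T(p).$$
For $0<q<p<1$ we shall see that the *regret rate* $\Lambda(p,q)=\lim_T R_T(p,q)/T$ exists. Put
$$w(p)=\sup_{0<q<p}\Lambda(p,q),\qquad w=\sup_{0<p<1}w(p),\qquad x_0=\frac{1+\alpha}{1+\beta}.$$
Finally, $\log^*T$ is the number of applications of $\log$ needed to bring $T$ down to at most 1.

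**What is in print.** The paper [4] proves that the worst case leaves both the corner and the boundary of the instance square at $T=7,10,11$ for $(\alpha,\beta)=(0,0),(1,2),(2,4)$. Its upper bounds are polynomial certificates and its lower bounds are evaluations at rational instances. Its theorems stop at horizon 14, and its Question 4 asks about the exact worst case after the departure.

It is well known that greedy rules can settle on the wrong arm and incur linear regret. Banihashem, Hajiaghayi, Shin and Slivkins [1] give lower bounds on the probability of this event. Jedor, Louëdec and Perchet [3] bound the regret through the minimum of the better arm's running mean, and Brezzi and Lai [2] study incomplete learning under the Gittins index. Zhou, Li and Wang [7] obtain upper and lower regret envelopes on a given instance, using score minima and a change of measure. Stadje [6] studies the law of the extreme value of a Bernoulli running mean, which is carried by the rationals. We borrow the reduction to score minima and the change of measure. We know of no earlier determination of $W_T$ up to a sublinear error, and of no result on the arithmetic nature of the limiting worst case.

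**Results.** The following statements concern two arms and integer $\alpha,\beta\ge0$.

(i) *The worst case is almost exactly linear.* We have $wT-C\le W_T\le wT+C\log^*T$, and likewise for $W_T(p)$ at each $0<p<1$ (Theorem 4.4). This covers all three rules of [4].

(ii) *The iterated logarithm occurs.* For pure greedy there is a dense set of $p$ in an interval $(0,p_0)$ with $W_T(p)-w(p)T=\Theta(\log^*T)$ (Theorem 5.4).

(iii) *The piecewise polynomial structure is lost in the limit.* The function $\Lambda(p,\cdot)$ has a convex kink at each rational $q\in(0,p)$ with $q\le x_0$. It is differentiable at all other points of $(0,p)$ (Theorem 3.2).

(iv) *No fixed rational witness is asymptotically worst.* For $\alpha\ge\beta$, the worst cases accumulate only at interior instances whose smaller mean is irrational (Theorem 4.5).

The lower bound (ii) is proved on lines only. On the whole square we do not know whether $W_T-wT$ is bounded. For $\alpha<\beta$, the irrationality in (iv) is proved only for limit points with $p<1$ and $q\le x_0$. We do not prove that the limit point is unique.

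**Method.** The number of pulls of the worse arm is essentially the time its score takes to fall to the minimum score of the better arm. A possible minimum $x$ close to $q$ has two effects. It makes this passage slow, which raises the regret at finite horizons. It also puts a convex kink into $\Lambda$, which keeps maximisers away from $x$. The two effects balance, so each such $x$ adds at most a constant to the worst case. Only exponentially good rational approximations of $q$ matter, and their denominators grow like a tower. For the lower bound we construct a maximiser with such a tower of approximations.

## 2. Preliminaries

Let
$$U_\eta=\{(p,q):\ q\ge\eta,\ p-q\ge\eta,\ p<1\}\qquad(\eta>0).$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha,\beta,\eta$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$. Denominators refer to fractions in lowest terms.

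We use Wald's identities [5]. If $S_n$ counts successes with mean $q$ and $\tau$ is an integrable stopping time, then $S_\tau-q\tau$ has mean $0$ and second moment $q(1-q)\mathbb E\tau$.

### 2.1. The minimum score

Generate the entire reward sequence of an arm with mean $p\in(0,1)$, and let $\sigma_n=(S_n+\alpha)/(n+\beta)$ for $n\ge1$. Almost surely $\sigma_n\to p$ and $\liminf(S_n-np)=-\infty$. Hence $M=\min_n\sigma_n$ exists, is rational, and is less than $p$. It is attained a finite number $L$ of times, the last time at an index $\nu$. Write $\mu_p$ for the law of $M$.

**Lemma 2.1.**

(a) *If $y\le p-\eta$, then $\mathbb P_p(\sigma_m\le y\text{ for some }m\ge n)\le Ce^{-cn}$. Hence $\mathbb E_p[\nu;M\le y]\le C$, and the rationals in $[0,y]$ with denominator at least $b$ have total $\mu_p$-mass at most $Ce^{-cb}$.*

(b) *For $0\le x<p$, we have $\mathbb P_p(S_n>nx\text{ for all }n\ge1)\ge p-x$.*

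(c) *A rational $x=a/b\in(0,p)$ is an atom of $\mu_p$ if and only if $x\le x_0$. In that case $\mu_p(x)\ge p^s(1-p)^f(p-x)$ for integers $s,f$ independent of $p$. For pure greedy one may take $s=a$ and $f=b-a$.*

*Proof.* (a) The event $\sigma_m\le y$ implies $S_m\le my+\beta$. Apply Hoeffding's inequality and sum over $m\ge n$. For the last assertion, note that the denominator of $\sigma_m$ is at most $m+\beta$.

(b) Let $Z_n=S_n-nx$ and $u_n=\mathbb P_p(Z_1,\dots,Z_n>0)$. By time reversal, $u_n$ is the probability that $Z$ has a strict new maximum at time $n$. Steps are at most 1, so
$$n(p-x)\le\mathbb E_p\max_{0\le m\le n}Z_m\le u_1+\dots+u_n.$$
Divide by $n$ and let $n\to\infty$.

(c) Necessity follows from $M\le\sigma_1\le x_0$. Conversely, choose an integer $k\ge1$ with $s=ka-\alpha\ge1$ and $f=k(b-a)+\alpha-\beta\ge0$. During $s$ initial successes the score lies between $x_0$ and 1, so it is at least $x$. A further $f$ failures lower it monotonically to $x$. By (b), it then stays above $x$ with probability at least $p-x$. □

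### 2.2. From two arms to one stopping time

Give each rational level its own sequence of fair coins, to be used in order for ties at that level. Let $M,L,\nu$ refer to arm 1, with mean $p$. In the coin sequence of level $M$, let $J$ count the coins favouring arm 2 that precede the $L$-th coin favouring arm 1. Then
$$\mathbb E[J\mid M,L]=L,\qquad \mathbb P(J\ge1\mid M,L)\ge\tfrac12.$$
Write $\mu_p(x,j)=\mathbb P(M=x,J=j)$.

For arm 2, with mean $q$, let $\tau_{x,j}$ be the first $n\ge1$ at which its score is below $x$, or equals $x$ for the $(j+1)$-th time. This stopping time may be infinite. It is nondecreasing in the rewards. The pair $(M,J)$ is independent of the rewards of arm 2.

**Lemma 2.2.** *With $\tau=\tau_{M,J}$, the number of pulls of arm 2 satisfies*
$$\min(T,\tau)-\nu\le N_2(T)\le\min(T,\tau).$$

*Proof.* Arm 1 never scores below $M$. So arm 2 is never pulled from a score below $M$, and it is pulled from the score $M$ only by winning a tie. Each tie at this level won by arm 1 uses up one of its $L$ visits to $M$. Thus arm 2 wins at most $J$ such ties, and $N_2(T)\le\tau$.

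For the lower bound, suppose that $N_2(T)<\tau$ and $N_1(T)>\nu$. Arm 2 has not scored below $M$, so arm 1 left each of its $L$ visits to $M$ by winning a tie. At the last of these ties, arm 2 had won $J$ ties and was making its $(J+1)$-th visit to $M$. This contradicts $N_2(T)<\tau$. Hence $N_2(T)\ge\min(\tau,T-\nu)$. □

Define
$$\Gamma(q;x,j)=\mathbb P_q(\tau_{x,j}=\infty),\qquad e_T(q;x,j)=\mathbb E_q[\min(T,\tau_{x,j});\ \tau_{x,j}<\infty],$$
and
$$\Lambda(p,q)=(p-q)\sum_{x,j}\mu_p(x,j)\,\Gamma(q;x,j).\tag{1}$$
Proposition 4.1 identifies (1) with the regret rate.

Fix $x\in[0,1]$ and $j$, and put $\tau=\tau_{x,j}$, $Z_n=S_n-nx$ and $B=\alpha+\beta+1$. The sign of $\sigma_n-x$ is that of $Z_n+\alpha-\beta x$. Therefore
$$Z_n\ge-B\quad(n\le\tau),\qquad |Z_\tau|\le B\quad(\tau<\infty).\tag{2}$$
For $q\in(0,1)$, it follows that $\Gamma=0$ when $q\le x$. Wald's identity, applied to $\min(\tau,n)$, gives
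$$\mathbb E_q\tau\le B/(x-q)\qquad(q<x).\tag{3}$$

### 2.3. The conjugate mean

We need the classical exponential change of measure [5] with uniform constants. For $0<x<1$ let
$$Q(\theta)=\frac{1-e^{-\theta x}}{1-e^{-\theta}},\qquad Q(0)=x.$$
Write $\operatorname{logit}q=\log\frac q{1-q}$ and $\psi(u)=\log\int_0^1e^{us}\,ds$. Then
$$\lambda(\theta):=\operatorname{logit}Q(\theta)=\operatorname{logit}x+\psi(\theta x)-\psi(-\theta(1-x)).$$
The function $\psi$ is smooth, satisfies $\psi(0)=0$ and $0<\psi'<1$, and tends to $\pm\infty$ at $\pm\infty$.

Suppose that
$$0<\operatorname{logit}q-\operatorname{logit}x\le\kappa.\tag{4}$$
Then $q=Q(\theta)$ for a unique $\theta>0$, and we put $\bar q=Q(-\theta)<x$. With constants depending only on $\kappa$, we have $\theta\le C$, and on $[-\theta,\theta]$ we have $c\le\lambda'\le1$ and $|\lambda''|\le C$. Consequently
$$q-x\asymp x-\bar q\asymp\theta\,\bar q(1-\bar q).\tag{5}$$
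Direct calculation gives $q/\bar q=e^{\theta(1-x)}$ and $(1-q)/(1-\bar q)=e^{-\theta x}$. Thus, for $h\ge0$,
$$\mathbb E_q[h(\tau);\tau<\infty]=\mathbb E_{\bar q}[h(\tau)e^{\theta Z_\tau}].\tag{6}$$
By (2), the exponential factor lies between two positive constants.

## 3. The regret rate has a kink at every attainable minimum

**Lemma 3.1.** *Primes denote derivatives in $q$. All bounds are uniform in $x$ and $j$.*

(a) *Under (4), with $v=q(1-q)$, we have $|\Gamma'|\le C/v$ and $|\Gamma''|\le C/v^2$. Here $C$ depends only on $\alpha,\beta,\kappa$.*

(b) *On $[\eta,1-\eta]$, the function $\Gamma(\cdot\,;x,j)$ is continuous. It vanishes for $q\le x$, and for $q>x$ it is smooth with $|\Gamma'|,|\Gamma''|\le C$.*

(c) *If $x\le x_0$, $x<q$ and $j\ge1$, then $\Gamma(q;x,j)\ge q(q-x)$.*

*Proof.* (a) By (6), $\Gamma=\mathbb E_{\bar q}f$ with $f=1-e^{\theta Z_\tau}$. By (2), $|f|\le C\theta$, and the first two $\theta$-derivatives of $f$ are bounded.

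Put $Y=S_\tau-\bar q\tau$ and $\bar v=\bar q(1-\bar q)$. We have $Y\ge Z_\tau\ge-B$. Wald's identities, (3) and (5) give
$$\mathbb E_{\bar q}|Y|\le2B,\qquad \mathbb E_{\bar q}Y^2=\bar v\,\mathbb E_{\bar q}\tau\le C/\theta.$$
Differentiating the probability of a stopped path once or twice in $\operatorname{logit}\bar q$ multiplies it by $Y$ or by $Y^2-\bar v\tau$, respectively. Termwise differentiation is valid because $\tau$ has exponential tails, locally uniformly in $\bar q<x$. Hence
$$|\partial_\theta\Gamma|+|\partial_\theta^2\Gamma|\le C\Big(1+\mathbb E_{\bar q}|Y|+\theta\,\mathbb E_{\bar q}[Y^2+\bar v\tau]\Big)\le C.$$
Changing variables from $\theta$ to $\operatorname{logit}q$, and then to $q$, proves (a). We also have $\Gamma\le C\theta$, so $\Gamma\to0$ as $q\downarrow x$.

(b) If $q-\eta/2<x<q$, use (a). If $x\le q-\eta/2$, Lemma 2.1(a) gives $\mathbb P_q(\tau=n)\le Ce^{-cn}$. The first two derivatives of the probability of a path of length $n$ are at most $Cn^2$ times that probability. So $1-\Gamma=\sum_n\mathbb P_q(\tau=n)$ can be differentiated termwise, with bounded result.

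(c) With probability $q$ the first pull succeeds and gives the score $x_0\ge x$. Apply Lemma 2.1(b) to the remaining pulls. □

**Theorem 3.2.** *Let $0<p<1$. On $[\eta,p-\eta]$, the distributional second derivative of $\Lambda(p,\cdot)$ is*
$$H_p(q)\,dq+\sum_xk_p(x)\,\delta_x,\qquad |H_p|\le C,\qquad k_p(x)\asymp\mu_p(x).\tag{7}$$
*In particular, $\Lambda(p,\cdot)$ fails to be differentiable at $q\in(0,p)$ if and only if $q$ is rational and $q\le x_0$. At each such point its derivative jumps upwards.*

*Proof.* By Lemma 3.1(b), the second derivative of $q\mapsto(p-q)\Gamma(q;x,j)$ is a uniformly bounded function plus an atom at $x$. The atom has size $(p-x)\Gamma'(x+;x,j)\in[0,C]$. By Lemma 3.1(c), this size is at least $(p-x)x$ if $x\le x_0$ and $j\ge1$. Average with the weights $\mu_p(x,j)$, using $M\le x_0$ and $\mathbb P(J\ge1\mid M)\ge\frac12$. This gives (7), and Lemma 2.1(c) identifies the atoms. □

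Lemmas 2.1(c) and 3.1(c) also show that $\Lambda(p,q)>0$ for $0<q<p<1$. So $w(p)>0$ and $w>0$.

The next bound says that a near-maximiser cannot have much mass of $\mu_p$ close to it.

**Proposition 3.3 (repulsion).** *Let $(p,q)\in U_\eta$ and $\gamma=w(p)-\Lambda(p,q)$. For every $r>0$,*
$$\mu_p([q-r,q+r])\le C(r+\gamma/r).\tag{8}$$

*Proof.* The bound is trivial for $r>\eta/4$. Otherwise integrate $y\mapsto(2r-|y-q|)_+$ against (7), with $\eta/2$ in place of $\eta$. This gives
$$2\gamma\ge\Lambda(p,q+2r)+\Lambda(p,q-2r)-2\Lambda(p,q)\ge cr\,\mu_p([q-r,q+r])-Cr^2.\qquad\square$$

## 4. The worst case is linear up to an iterated logarithm

**Proposition 4.1.** *Uniformly on $U_\eta$,*
$$R_T(p,q)=T\Lambda(p,q)+(p-q)\sum_{x,j}\mu_p(x,j)\,e_T(q;x,j)+O(1),\tag{9}$$
*and*
$$0\le e_T(q;x,j)\le C\min\big(\sqrt T,\ |q-x|^{-1}\big).\tag{10}$$

*Proof.* We have $R_T=(p-q)\mathbb EN_2(T)$ and $\mathbb E_q\min(T,\tau_{x,j})=T\Gamma+e_T$. By Lemma 2.2, the absolute error in (9) is at most
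$$\mathbb E\min(\nu,\tau)\le\mathbb E[\nu;M\le q+\eta/2]+\mathbb E[\tau;M>q+\eta/2].$$
This is bounded, by Lemma 2.1(a) and (3).

For (10), first let $q\le x$. The bound $C/|q-x|$ is (3). Let $\rho$ be the exit time of the martingale $Y_n=S_n-nq$ from $[-B,\sqrt T]$. Since $Y_n\ge Z_n$, an exit at the bottom implies $\tau<\rho$, by (2). By Wald's identities, an exit at the top has probability at most $(B+1)/\sqrt T$, and
$$\mathbb E\rho=\frac{\mathbb EY_\rho^2}{q(1-q)}\le C\sqrt T.$$
Hence $\mathbb E\min(T,\tau)\le C\sqrt T$.

If $q-\eta/2<x<q$, then (5) and (6) reduce (10) to the case just proved. If $x\le q-\eta/2$, then $e_T\le C$ by Lemma 2.1(a). □

Taken alone, (10) gives a remainder of order $\sqrt T$. Repulsion shows that a large remainder can occur only where the linear term is deficient.

**Proposition 4.2.** *For $(p,q)\in U_\eta$ and $\gamma=w(p)-\Lambda(p,q)$,*
$$R_T(p,q)\le w(p)T-\tfrac12\gamma T+C\log^*T.$$

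*Proof.* By Proposition 4.1 we must bound
$$\Sigma=\sum_x\mu_p(x)\min\big(\sqrt T,|q-x|^{-1}\big).$$
The terms with $x>q+\eta/2$ total at most $2/\eta$. By (8), the terms with $|x-q|\le\sqrt\gamma+T^{-1/2}$ total at most $C(1+\sqrt{\gamma T})$. Each remaining term is at most $C$, by (8) with $r=|x-q|$.

By Lemma 2.1(a), there is a constant $s>0$ such that the remaining points with denominator at least $b$ have mass at most $Ce^{-2sb}$. Thus those with denominator greater than $s^{-1}\log T$ contribute $O(1)$. Those $x=a/b$ with $|q-x|\ge e^{-sb}$ contribute at most $C\sum_be^{-sb}=O(1)$.

It remains to count the fractions with $|q-a/b|<e^{-sb}$ and $b\le s^{-1}\log T$. Two distinct such fractions, with denominators $b\le b'$, satisfy
$$\frac1{bb'}\le2e^{-sb}.$$
Once $b$ exceeds a constant, this gives $sb'/2\ge\exp(sb/2)$. So there are at most $C+\log^*T$ such fractions.

Therefore $\Sigma\le C\sqrt{\gamma T}+C\log^*T$. Insert this in (9) and use $C\sqrt{\gamma T}\le\frac12\gamma T+\frac12C^2$. □

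**Lemma 4.3.** *For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $C$ such that $R_T(p,q)\le\varepsilon T+C$ whenever $0\le q\le p\le1$ and $\min(q,p-q)<\eta$.*

*Proof.* By continuity assume $0<q<p<1$. The claim is trivial if $p-q\le\varepsilon$. We shall take $\eta\le\varepsilon$, so we may assume $p>\varepsilon$ and $q<\eta$.

Rationals in $(0,\delta)$ have denominator greater than $1/\delta$. By Lemma 2.1(a), we can therefore choose $\delta\le\varepsilon/2$ with $\mu_p((0,\delta))\le\varepsilon/2$ for every $p>\varepsilon$. Take $\eta\le\delta/2$ with $\eta(1+1/\varepsilon)\le\varepsilon/2$.

We bound $\mathbb E\min(T,\tau_{M,J})$. The event $M\ge\delta$ contributes at most $2B/\delta$, by (3). The event $0<M<\delta$ contributes at most $\varepsilon T/2$.

The event $M=0$ can occur only if $\alpha=0$. In that case $L$ is the length of the initial run of failures, so $\mathbb E[J\mid M=0]=1/p$. Also $\tau_{0,j}=j+1$ unless one of the first $j+1$ pulls succeeds. This event therefore contributes at most $(1+qT)(1+1/\varepsilon)$. Add the three bounds and apply Lemma 2.2. □

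**Theorem 4.4.** *For all integers $\alpha,\beta\ge0$ there is $C$ such that, for every $T\ge2$,*
$$wT-C\le W_T\le wT+C\log^*T.$$
*For each $0<p<1$ the same holds for $W_T(p)$ and $w(p)$, with $C$ depending also on $p$.*

*Proof.* Take $\eta$ from Lemma 4.3 with $\varepsilon=w/2$. The upper bound follows from that lemma and Proposition 4.2, and it extends to $p=1$ by continuity. Letting $T\to\infty$ in Lemma 4.3 shows that $w=\sup_{U_\eta}\Lambda$. Since $e_T\ge0$, (9) gives the lower bound. On a line, use $\varepsilon=w(p)/2$. □

**Theorem 4.5.** *Along a sequence of horizons tending to infinity, let $(p_T,q_T)\to(p^*,q^*)$, with $q_T\le p_T$ and $R_T(p_T,q_T)=W_T-o(T)$. Then $0<q^*<p^*$, and:*

(a) *if $p^*<1$ and $q^*\le x_0$, then $q^*$ is irrational;*

(b) *if $\alpha\ge\beta$, then both hypotheses of (a) hold.*

*In particular, for $\alpha\ge\beta$, each fixed instance with rational smaller mean satisfies $\liminf_T(W_T-R_T)/T>0$.*

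*Proof.* Take $\eta$ as in Theorem 4.4. By Lemma 4.3, eventually $q_T\ge\eta$ and $p_T-q_T\ge\eta$.

(a) Eventually $(p_T,q_T)\in U_\eta$. Proposition 4.2 and $w(p_T)\le w$ give
$$\gamma_T:=w(p_T)-\Lambda(p_T,q_T)\to0.$$
Apply (8) with $r=|q_T-q^*|+\sqrt{\gamma_T}+1/T$ to get $\mu_{p_T}(q^*)\to0$. If $q^*$ were rational, Lemma 2.1(c) would bound this mass away from zero.

(b) Here $x_0\ge1$, and an arm with no failures scores at least 1. For $p\ge1-\eta/2$, Lemma 2.1(a) therefore gives
$$\mu_p([0,1-\eta])\le\sum_n\min\big(n(1-p),Ce^{-cn}\big),$$
which tends to 0 as $p\to1$. On $U_\eta$ we have $\Lambda(p,q)\le\mu_p([0,1-\eta])$, since $\Gamma=0$ for $x\ge q$. By Proposition 4.1, $R_T\le wT/2+C\sqrt T$ on the part of $U_\eta$ where $p$ is close enough to 1, and hence on its closure. Thus $p^*<1$.

The last assertion follows by taking a constant sequence of instances. □

## 5. The iterated logarithm cannot be removed on lines

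Throughout this section $\alpha=\beta=0$.

The contribution of $M=0$ to (1) is explicit. This event has probability $1-p$. Given it, $L$ is geometric with mean $1/p$, so
$$\mathbb E[(1-q)^J\mid M=0]=\mathbb E[(1+q)^{-L}\mid M=0]=\frac p{p+q}.$$
Since $\Gamma(q;0,j)=1-(1-q)^{j+1}$, we obtain
$$\Lambda(p,q)=p(1-p^2)\,\phi(q/p)+(p-q)A(p,q),\tag{11}$$
where
$$\phi(t)=\frac{t(1-t)}{1+t},\qquad A(p,q)=\sum_{x>0,\ j}\mu_p(x,j)\Gamma(q;x,j)\in[0,p].$$
We have $\phi''(t)=-4/(1+t)^3$, and $\phi$ is largest at $t=\sqrt2-1$. Taking $p=1/\sqrt3$ shows in passing that
$$w\ge\frac{2(3-2\sqrt2)}{3\sqrt3}>0.066.$$

For irrational $q$ write $D(p,q)=\partial_q\Lambda(p,q)$.

**Lemma 5.1.** *There is $p_0>0$ with the following properties for $0<p<p_0$. The function $\Lambda(p,\cdot)$ attains its supremum, and all its maximisers lie in $(0.4p,0.43p)$. For irrational $q\in[p/3,p/2]$,*
$$H_p(q)\le-1,\qquad \partial_pD(p,q)\ge1.$$

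*Proof.* Constants in this proof are absolute, and $p\le\frac12$. The assertions about maximisers follow from continuity and from $\Lambda/p=\phi(q/p)+O(p)$. We show that the second term of (11) is also negligible in the derivatives.

*Derivatives of $\Gamma$.* Under $\mathbb P_q$, the process $2^{-S_m}(1-q/2)^{-m}$ is a martingale. It is at most 1 after an initial success, and at least $e^{mq/8}$ when $S_m\le mq/2$. The maximal inequality gives
$$\mathbb P_q(S_1=1,\ S_m\le mq/2\text{ for some }m\ge n)\le qe^{-nq/8}.\tag{12}$$

Let $0<x\le q/2\le\frac14$. Then $\tau=1$ exactly when the first pull fails. A path with $\tau=n\ge2$ starts with a success and has $S_n\le nq/2$. The first two derivatives of its probability are at most $3n$ and $C(n^2+n/q)$ times that probability. Summing with the tail bound (12) gives
$$|\Gamma'|\le C,\qquad|\Gamma''|\le C/q\qquad(0<x\le q/2).\tag{13}$$
For $q/2<x<q$, Lemma 3.1(a) applies with $\kappa=\log3$. Thus $|\Gamma'|\le C/q$ and $|\Gamma''|\le C/q^2$ for all $0<x<q\le\frac12$.

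*Derivatives of the weights.* Let $0<x\le p/2$, and split the rewards of arm 1 at the index $\nu$. This gives
$$\mu_p(x,j)=\sum_\omega\mathbb P_p(\omega)\,\Gamma(p;x,0)\,\mathbb P(J=j\mid L=L(\omega)).$$
Here $\omega$ ranges over the finite paths whose scores are all at least $x$ and whose last score is $x$, and $L(\omega)$ counts their visits to $x$. Such a path starts with a success. Its length $n$ is at least the denominator of $x$, and it has $S_n\le np/2$.

Use $\Gamma(p;x,0)\le p$, together with (12) and (13) at the mean $p$. Summing over $j$ and over all $x\in(0,p/2]$ with denominator at least $b$, we get
$$\sum_{x,j}|\partial_p\mu_p(x,j)|\le C\sum_{n\ge b}(np+1)\,p\,e^{-np/8}\le C.\tag{14}$$
The series converges locally uniformly, which justifies the differentiation.

*Conclusion.* The points $x>0$ have total mass $p$, and only those with $x<q$ contribute to $A$. For $p/3\le q\le p/2$, the estimates above give
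$$A_q,\ A_p=O(1),\qquad A_{qq},\ A_{pq}=O(1/p),$$
where $A_{qq}$ denotes the nonatomic part. With $t=q/p\in[\frac13,\frac12]$, (11) now yields
$$H_p(q)=\frac{\phi''(t)}p+O(1),\qquad \partial_pD(p,q)=-\frac{t\phi''(t)}p+O(1).$$
Take $p_0$ small enough. □

Fix $0<p_1<p_2<p_0$ with $p_2\le1.1\,p_1$. For $p\in[p_1,p_2]$, all maximisers lie inside $[p_2/3,p_1/2]$. The inequalities of Lemma 5.1 hold on the rectangle formed by these two intervals, and the derivative bounds show that $\Lambda$ is continuous there. From now on constants may depend on this rectangle.

Let $F$ be the set of all $q$ that maximise $\Lambda(p,\cdot)$ for some $p\in[p_1,p_2]$. It is compact. A *gap* is a bounded component of its complement.

**Proposition 5.2.** *The set $F$ contains no rational number and has positive Lebesgue measure. Each $q\in F$ is a maximiser for exactly one $p=\pi(q)$ in $[p_1,p_2]$. The map $\pi:F\to[p_1,p_2]$ is onto, nondecreasing and Lipschitz. It takes a common value $p_G$ at the two ends of each gap $G$, and*
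$$|G|\asymp\mu_{p_G}(G).\tag{15}$$

*Proof.* A maximum cannot occur at a convex kink, so $F$ contains no rational number, by Theorem 3.2. At a maximiser $D(p,q)=0$. This determines $p$, because $\partial_pD\ge1$. The map $\pi$ is onto because maximisers exist.

For $p<p'$ and $q<q'$, integrating $\partial_pD\ge1$ gives
$$\Lambda(p',q')-\Lambda(p',q)>\Lambda(p,q')-\Lambda(p,q).$$
So it is impossible that $q'$ is a maximiser for $p$ while $q$ is one for $p'$. Hence $\pi$ is nondecreasing.

For $q<q'$ in $F$, (7) and Lemma 5.1 give
$$0=D(\pi(q'),q')-D(\pi(q),q)\ge\pi(q')-\pi(q)-C(q'-q).$$
Thus $\pi$ is Lipschitz. Its image has positive measure, so $F$ does too.

Being monotone and onto, $\pi$ takes the same value at both ends of a gap $G$. The derivative $D(p_G,\cdot)$ vanishes at both ends, so
$$0=\int_GH_{p_G}(q)\,dq+\sum_{x\in G}k_{p_G}(x).$$
Now (15) follows from $-C\le H_{p_G}\le-1$ and (7). □

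So, as $p$ increases, the maximiser jumps over every rational between $\min F$ and $\max F$. Combining (15) with Lemma 2.1(a) and (c) gives two facts.

* **(G1)** A gap of length $\ell$ contains a rational with denominator at most $C\log(2/\ell)$.
* **(G2)** A gap containing a rational with denominator $b$ has length at least $e^{-Cb}$.

We also need a converse to (10).

**Lemma 5.3.** *For $q,x\in[p_2/3,p_1/2]$, every $j$, and sufficiently small $r>0$,*
$$|q-x|\le r\ \text{ and }\ T\ge r^{-3}\quad\Longrightarrow\quad e_T(q;x,j)\ge c/r.$$

*Proof.* If $q>x$, use (5) and (6) to replace $q$ by $\bar q$, losing a constant factor. We may therefore assume that the mean lies in $[x-d,x]$, with $d=Cr$. There $\tau$ is finite almost surely. Since $\tau$ is monotone in the rewards, it suffices to treat the mean $x-d$.

For pure greedy, $Z_\tau\le0$, and $Z_\tau=-x$ if the first pull fails. Wald's identities and (3) give
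$$d\,\mathbb E\tau=-\mathbb EZ_\tau\ge x(1-x),\qquad d^2\,\mathbb E\tau^2\le2\mathbb E(Z_\tau+d\tau)^2+2B^2\le C/d.$$
Hence
$$\mathbb E\min(T,\tau)\ge\mathbb E\tau-\mathbb E\tau^2/T\ge c/r-C.$$
This proves the claim for small $r$. □

**Theorem 5.4.** *For pure greedy, every subinterval of $(0,p_0)$ of positive length contains a number $p$ such that, for all $T\ge2$,*
$$c\log^*T-C\le W_T(p)-w(p)T\le C\log^*T,$$
*where $c,C>0$ depend on $p$.*

*Proof.* The upper bound is Theorem 4.4. For the lower bound, choose $[p_1,p_2]$ as above inside the given interval. We construct a point of $F$ that lies close to a long sequence of gaps.

Call a nondegenerate closed interval $I$ *fine* if its ends belong to $F$ and every gap inside it has length at most $|I|/100$. Arbitrarily short fine intervals exist near a Lebesgue density point of $F$.

*The inductive step.* We claim that every sufficiently short fine interval $I$ contains a gap $G$, of length $\ell$, and a fine interval $I'$ adjacent to $G$, with
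$$e^{-C/|I|}\le\ell\le|I|/100,\qquad \ell\le|I'|\le2\ell.\tag{16}$$

Choose for $G$ a longest gap meeting the closed middle third of $I$. That third contains a rational with denominator at most $4/|I|$, and this rational lies in a gap. So (G2) gives the lower bound on $\ell$.

Write $G=(u,v)$. At least one of $u-\ell$ and $v+\ell$ lies in the middle third. Suppose it is $v+\ell$; the other case is symmetric. This point lies either in $F$ or in a gap of length at most $\ell$. So there is $v'\in F\cap[v+\ell,v+2\ell]$. Put $I'=[v,v']$.

Suppose that $I'$ contains a gap longer than $\ell/100$. By (G1), that gap and $G$ contain distinct rationals with denominators at most $C\log(200/\ell)$. Their distance is at least $(C\log(200/\ell))^{-2}$ and at most $3\ell$. This is impossible for small $\ell$. Hence $I'$ is fine, and the claim is proved.

*The instance.* Iteration gives nested fine intervals $I_k$ and disjoint gaps $G_k\subset I_k$, with $G_k$ adjacent to $I_{k+1}$. By (16), the lengths $\ell_k=|G_k|$ satisfy
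$$e^{-C/\ell_k}\le\ell_{k+1}\le\ell_k/50.\tag{17}$$
The intervals shrink to a point $q\in F$. Put $p=\pi(q)$. Every point of $G_k$ is within $3\ell_k$ of $q$, and $|p-p_{G_k}|\le C\ell_k$ because $\pi$ is Lipschitz.

By (G2), the least denominator occurring in $G_k$ tends to infinity. The middle expression in (14) tends to 0 as $b\to\infty$, uniformly on $[p_1,p_2]$. Hence
$$|\mu_p(G_k)-\mu_{p_{G_k}}(G_k)|=o(\ell_k).$$
By (15), $\mu_p(G_k)\ge c\ell_k$ for all large $k$.

*The regret.* Apply Lemma 5.3 with $r=3\ell_k$. For each large $k$ with $\ell_k^{-3}\le T$, the points of $G_k$ contribute at least a fixed positive constant to the sum in (9). All other terms of that sum are nonnegative.

With $C$ as in (17), the numbers $y_k=2C/\ell_k$ satisfy $y_{k+1}\le e^{y_k}$ for large $k$. So at least $\log^*T-O(1)$ indices satisfy $\ell_k^{-3}\le T$. Since $\Lambda(p,q)=w(p)$, (9) gives
$$W_T(p)\ge R_T(p,q)\ge w(p)T+c\log^*T-C.\qquad\square$$

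## 6. Verification

The proofs use no computer calculation and have not been machine-checked. As a control on the treatment of ties, the first term of (11) can be derived directly from the rule. Suppose arm 1 fails its first pull. Arm 2 is then played for ever if it succeeds on its own first pull, or if it fails and obtains the first success in the ensuing ties. This has total probability
$$(1-p)\Big(q+(1-q)\frac q{p+q}\Big)=\frac{q(1-p^2)}{p+q}.$$
Multiplication by $p-q$ gives $p(1-p^2)\phi(q/p)$, as obtained from $(M,J)$.

## 7. Questions

(1) *The remainder on the square.* Is $W_T-wT$ bounded for pure greedy? Theorem 5.4 chooses $p$, and that freedom is absent at the global maximum.

(2) *The other two rules of [4].* Do the limiting worst cases of $\mathrm{RG}(1,2)$ and $\mathrm{RG}(2,4)$ satisfy the hypotheses of Theorem 4.5(a)? For these rules $x_0$ is $2/3$ and $3/5$, and there are no kinks above it.

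(3) *The limiting instance.* For pure greedy, is the maximiser of $\Lambda$ unique, and is its smaller mean transcendental?
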